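# Identifiability of Potentially Degenerate Gaussian Mixture Models Without Injectivity or Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal representation learning asks when dependent latent variables can be recovered from nonlinear observations. Xu, Lachapelle and Magliacane (2026) gave such guarantees for potentially degenerate Gaussian mixtures under continuous piecewise affine mixing. They require injective mixing, a known latent dimension, an invertible encoder with exact reconstruction, and a code that is jointly a Gaussian mixture. We show that affine recovery within components needs none of these four conditions. For all means and covariances, and all mixture weights outside a closed null set, any continuous piecewise affine feature whose one-dimensional law is a Gaussian mixture is affine in the latent variables on every component. For non-degenerate mixtures no weights are excluded, and for two components our condition on the weights is sharp. We deduce an exact condition on the supports for global affine recovery. Under sparsity we obtain recovery up to permutation and scaling, also for over-parameterized encoders. The main tool is a normal form: the law of a continuous piecewise affine function of a Gaussian vector is a unique integer combination of laws of maxima of Gaussian random walks.

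## 1 INTRODUCTION

A learned representation is easier to interpret if it provably recovers the variables that generated the data. Under unrestricted nonlinear mixing this is impossible, even for independent variables (Hyvärinen and Pajunen, 1999). Nonlinear ICA and causal representation learning therefore rely on side information or on restrictions of the model (Khemakhem et al., 2020; Schölkopf et al., 2021).

One restriction that needs no side information is to observe $X=f(Z)$, with $Z$ a Gaussian mixture and $f$ piecewise affine. Kivva et al. (2022) proved affine identifiability for non-degenerate mixtures. Xu et al. (2026) treated potentially degenerate Gaussian mixture models (pdGMMs), which include sparse latent variables. They identify $Z$ up to affine transformations within components (ATwC), up to a global affine transformation (AT), and up to permutation and scaling (PS).

All three of their theorems assume that $f$ is injective, that the encoder $g$ has the true latent dimension, that $g$ is invertible and a decoder reconstructs $X$ exactly, and that $g(X)$ is jointly a pdGMM. These conditions exclude mixing that loses information, such as occlusion. They also exclude over-parameterized encoders, for which the authors leave identifiability open.

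We ask only that each coordinate of $g(X)$, taken on its own, be a one-dimensional pdGMM. The map $g\circ f$ may then fold and collapse the latent space, so the earlier strategy of comparing two mixtures through a locally invertible map is unavailable. Our contributions are as follows.

- We give a normal form, with integer coefficients, for the law of any continuous piecewise affine function of a Gaussian vector (Thm. 3.2).
- We prove identifiability up to ATwC without the four assumptions above (Thm. 3.6). The genericity condition of Xu et al. on means and covariances is replaced by one on the weights. We show that a condition on the weights is unavoidable (Prop. 3.8).
- We characterize the supports for which recovery is globally affine (Thm. 3.10). Under sparsity we prove identifiability up to PS without matching the width of the encoder to the latent dimension (Thm. 3.12).

## 2 PROBLEM SETTING AND BACKGROUND

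A polyhedron is an intersection of finitely many closed half-spaces.

**Definition 2.1.** A map is *continuous piecewise affine* (CPA) if its domain is a finite union of polyhedra, on each of which it agrees with an affine map.

Such maps are continuous and closed under composition, and their images are finite unions of polyhedra. ReLU and leaky ReLU networks are CPA.

**Definition 2.2.** A *pdGMM* is a law $P=\sum_{j=1}^J\lambda_jN(\mu_j,\Sigma_j)$ with positive weights summing to one, positive semidefinite $\Sigma_j$, and distinct components. Point masses are allowed. We write $k_j=\operatorname{rank}\Sigma_j$, $\mathcal Z_j=\mu_j+\operatorname{im}\Sigma_j$ and $\mathcal Z=\bigcup_j\mathcal Z_j$.

Throughout, $Z\sim P$ is a pdGMM in $\mathbb R^n$, and $X=f(Z)$ for an arbitrary CPA map $f:\mathcal Z\to\mathbb R^d$ with image $\mathcal X$.

**Definition 2.3.** An *encoder* is a CPA map $g:\mathcal X\to\mathbb R^m$, for any $m\ge1$. It is *admissible* if each coordinate $g_s(X)$ follows a pdGMM on $\mathbb R$. Its *rank* is the rank of the covariance matrix of $g(X)$.

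The mixtures for different coordinates may have any number of components and need not be related.

**Definition 2.4.** An encoder identifies $Z$

- *up to ATwC* if $g\circ f$ is affine on every $\mathcal Z_j$;
- *up to AT* if $g(X)=AZ+b$ with $A$ of full column rank;
- *up to PS* if, after a permutation of its outputs, $g(X)=(DZ,0,\dots,0)$ with $D$ diagonal and invertible.

Our notion of ATwC omits invertibility, because $f$ may lose information. It agrees with that of Xu et al. (2026) when $g\circ f$ is injective.

Xu et al. take $m=n$, $g\circ f$ injective and $g(X)$ a pdGMM, so their encoders are admissible. They prove ATwC under a genericity assumption: whenever components of equal rank have a common point, some common point has pairwise different Mahalanobis distances to them. They reach AT when the supports share a point and are spanned by subsets of one basis. They reach PS under Ass. 3.11 below and the constraint $\mathbb E\|g(X)\|_0\le\mathbb E\|Z\|_0$.

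## 3 IDENTIFIABILITY OF PDGMMS FROM MARGINALS

We first describe the laws that CPA functions of a Gaussian vector can have. We then derive three identifiability results of increasing strength. The theorems are proved in App. B, and the assumptions are examined in App. C.

### 3.1 A normal form for piecewise affine images of a Gaussian

**Definition 3.1.** A *letter* is a pair $q=(b,v)\in\mathbb R\times[0,\infty)$. A *word* is a sequence of letters $w=((b_0,v_0),\dots,(b_r,v_r))$ with $r\ge0$ and $v_1,\dots,v_r>0$. It is *long* if $r\ge1$. Given $w$, let $\xi_i\sim N(b_i,v_i)$ be independent and put $Y_i=\xi_0+\dots+\xi_i$. We denote the law of $\max(Y_0,\dots,Y_r)$ by $\nu_w$.

One-letter words give exactly the Gaussian laws, including point masses. We write $W$ for a standard Gaussian vector of the appropriate dimension.

**Theorem 3.2 (Normal form).** *The measures $\nu_w$ are linearly independent over $\mathbb R$. For every CPA function $u:\mathbb R^k\to\mathbb R$ there are unique integers $c_w(u)$, finitely many of them nonzero, such that*
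$$\operatorname{law}(u(W))=\sum_w c_w(u)\,\nu_w .$$

For example, when $k=1$ the law of $|W|$ is $2\nu_{((0,0),(0,1))}-\delta_0$.

The proof is in App. B.1. It first reduces $u$ to maxima of affine functions. From each maximum it splits off the affine combination of smallest variance, which is independent of what remains, and repeats. Linear independence follows from the growth of Laplace transforms. It extends the classical identifiability of finite Gaussian mixtures on the line (Yakowitz and Spragins, 1968).

### 3.2 Identifiability of the latent variables

A feature of $Z$ restricts to a function $u_j$ on each whitened component. By Thm. 3.2, if its law is a pdGMM then $\sum_j\lambda_jc_w(u_j)=0$ for every long word $w$. Non-Gaussian terms from different components can therefore cancel only through integer relations among the weights. The next definition singles out the relations that matter.

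**Definition 3.3.** A nonempty set $I\subseteq[J]$ is *resonant* if all of the following hold.

- **(R1)** If $i\in I$ and $\mathcal Z_i\subseteq\mathcal Z_j$, then $j\in I$.
- **(R2)** For each $j\in I$, the weight $\lambda_j$ is a rational linear combination of the $\lambda_i$ with $i\in I\setminus\{j\}$.
- **(R3)** There are disjoint nonempty sets $I^+,I^-\subseteq I$ and positive integers $p_j$ such that
$$\sum_{j\in I^+}p_j\lambda_j=\sum_{j\in I^-}p_j\lambda_j\le\sum_{j\in I}\lambda_j,\tag{1}$$
and, for all $i\in I^+$ and $j\in I^-$, neither of $\mathcal Z_i,\mathcal Z_j$ contains the other.

**Assumption 3.4 (Non-resonance).** No subset of $[J]$ is resonant.

**Proposition 3.5.** *Ass. 3.4 holds in each of the following cases.*

1. *The weights lie outside a certain closed null subset of the open simplex, which depends only on $J$. The means and covariances are arbitrary.*
2. *The supports are totally ordered by inclusion, as in any non-degenerate mixture. The weights are arbitrary.*
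3. *Every maximal support carries a component whose weight is not a rational linear combination of the other weights.*

Case 3 covers a non-degenerate Gaussian vector whose coordinates are masked independently with a common probability, for all but countably many values of that probability (App. C.1).

**Theorem 3.6 (Identifiability up to ATwC).** *Let $Z$ be any pdGMM, $f$ any CPA map and $g$ an admissible encoder. For each coordinate $s$, the set*
$$\{j\in[J]:\ g_s\circ f\text{ is not affine on }\mathcal Z_j\}$$
*is empty or resonant.*

*Hence, under Ass. 3.4, an encoder is admissible if and only if it identifies $Z$ up to ATwC. In that case $g(X)$ is jointly a pdGMM with at most $J$ components, and with exactly $J$ if $g\circ f$ is injective.*

The proof is in App. B.2. We consider the affine pieces of largest variance and shift the Gaussian along their gradients. The normal form shows that the total weight of these pieces does not change under the shift. Far away in either direction, continuity forces that weight to be an integer combination of the $\lambda_j$. Comparing the two limits with the unshifted value gives (1).

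**Corollary 3.7.** *Let $Z$ be any Gaussian mixture with nonsingular covariances, and let $u:\mathbb R^n\to\mathbb R$ be CPA. If $u(Z)$ follows a pdGMM, then $u$ is affine.*

For degenerate mixtures some condition on the weights is needed. Call a CPA function $\phi:\mathcal Z\to\mathbb R$ *spurious* if $\phi(Z)$ follows a pdGMM although $\phi$ is not affine on some $\mathcal Z_j$.

**Proposition 3.8 (Sharpness).**

1. *Two equally weighted components supported on the two axes of $\mathbb R^2$ admit a spurious function, whatever their means and variances.*
2. *Fix weights $(\lambda_1,\lambda_2)$. Some pdGMM with these weights admits a spurious function if and only if one weight is an integer multiple of the other. These are exactly the weights for which (1) is solvable.*
3. *The mixture $\sum_j\lambda_jN(0,e_je_j^\top)$ in $\mathbb R^J$ admits a spurious function if and only if $\sum_jc_j\lambda_j=0$ for some nonzero $c\in\{0,\pm1,\pm2\}^J$.*

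Part 1 shows that, without invertibility, Ass. 3.4 cannot be replaced by the Mahalanobis condition or by any other generic condition on the means and covariances of components with given supports.

We turn to global affine maps. Let $\mathcal A$ be the vector space of functions $\mathcal Z\to\mathbb R$ that are affine on every $\mathcal Z_j$. It has dimension at most $\sum_j(k_j+1)$. Let $\mathcal A_f\subseteq\mathcal A$ be the subspace of functions that are constant on the fibres of $f$. An admissible encoder is *maximal* if no admissible encoder, of any width, has larger rank.

**Assumption 3.9 (Rigid supports).** Every function in $\mathcal A$ is the restriction of an affine function on $\mathbb R^n$.

This is a finite linear-algebraic condition on the supports. It is strictly weaker than the common basis assumption of Xu et al. (App. C.3).

**Theorem 3.10 (Identifiability up to AT).** *Suppose Ass. 3.4 holds.*

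1. *Maximal encoders exist and have rank $\dim\mathcal A_f-1$. Every admissible encoder is an affine function of any maximal one. If $f$ is injective, then $Z$ is also an affine function of any maximal encoder.*
2. *Under Ass. 3.9, every admissible encoder satisfies $g(X)=AZ+b$ for some $A$ and $b$. If it has rank $n$, it identifies $Z$ up to AT.*
3. *Suppose $f$ is injective, $\operatorname{Cov}(Z)$ is nonsingular and Ass. 3.9 fails. Then some admissible encoder of width $n$ and rank $n$ is not an affine function of $Z$.*

The proof is in App. B.3. Part 1 does not use rigidity, and it says exactly what is learned when $f$ loses information. For example, let $Z$ be a non-degenerate mixture in $\mathbb R^3$ and $f(z)=(z_1+|z_2|,\ z_2,\ z_1+|z_3|)$. Then every maximal encoder recovers $(Z_1,Z_2)$ up to an injective affine map.

To separate individual variables we use the same assumption on the supports as Xu et al. Its variability part is due to Lachapelle et al. (2023).

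**Assumption 3.11 (Varying masks).** We have $n\ge2$ and $\mathcal Z_j=\operatorname{span}\{e_i:i\in\mathcal K_j\}$ for sets $\mathcal K_j\subseteq[n]$. For all $i\ne i'$, some $\mathcal K_j$ contains $i'$ but not $i$.

**Theorem 3.12 (Identifiability up to PS).** *Suppose Ass. 3.4 and 3.11 hold. Let $\kappa_1\le\dots\le\kappa_n$ be the probabilities $\mathbb P(Z_i\ne0)$ in increasing order. Let $g$ be an admissible encoder of any width and of rank $r$.*

1. *We have $\mathbb E\|g(X)\|_0\ge\kappa_1+\dots+\kappa_r$. If equality holds, then $r$ outputs of $g$ are nonzero multiples of $r$ distinct latent variables, and all other outputs vanish.*
2. *Suppose $\mathbb E\|g(X)\|_0\le\mathbb E\|Z\|_0$, and either $r=n$ or $g\circ f$ is injective. Then $g$ identifies $Z$ up to PS.*

The proof is in App. B.4. Part 2 answers the over-parameterization question of Xu et al. for non-resonant mixtures. Part 1 also applies to narrow encoders. Its bound is attained whenever the $r$ least active variables are functions of $X$, even if $f$ loses the others.

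## 4 CONSEQUENCES FOR ESTIMATION

Suppose $f$ is injective and Ass. 3.4 and 3.11 hold. The theorems justify a population-level procedure that uses neither a decoder nor knowledge of $n$.

**Stage 1.** Find an admissible encoder with identity covariance and the largest possible width. By Thm. 3.10, this width is $n$ and the encoder identifies $Z$ up to AT.

**Stage 2.** Minimize the expected $L_0$ norm over invertible affine maps of the code. By Thm. 3.12, every minimizer identifies $Z$ up to PS.

In practice the marginal constraint holds only approximately. For a fixed architecture, the conclusion is stable under such errors.

**Proposition 4.1.** *Suppose Ass. 3.4 holds. Let $g_\psi$ be scalar ReLU networks of one architecture, with parameters $\psi$ in a compact set. For all $K\ge1$ and $\varepsilon>0$ there is $\delta>0$ with the following property. If the law of $g_\psi(X)$ is within Lévy distance $\delta$ of a pdGMM with at most $K$ components, then $g_\psi\circ f$ is within distance $\varepsilon$ of $\mathcal A$ in $L^2(P)$.*

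The proof is in App. B.5.

## 5 RELATED WORK

The closest work is Xu et al. (2026), from which we take the model and the sequence ATwC, AT, PS. Kivva et al. (2022, App. D) show that a CPA self-map preserving a non-degenerate Gaussian mixture is affine. Xu et al. (2024) prove the analogue for one possibly degenerate Gaussian. Wu (2026) allows non-injective and discontinuous piecewise affine maps. His results concern non-degenerate mixtures, equal dimensions and invertible affine branches, and they require all branch–component pairs to produce distinct Gaussians. Thm. 3.6 keeps continuity but has none of these four restrictions.

Klindt et al. (2026) obtain linear recovery of Gaussian latent variables without a decoder by combining Gaussian regularization with pairs of related observations. Zheng et al. (2026) use a sparsity criterion to recover individual variables without reconstruction. Our results use only the law of a single observation. Outside the CPA class, nonlinear maps that preserve normality are classical (Shepp, 1964; DasGupta and Shepp, 2004).

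Several ideas in our proofs come from elsewhere. We use the max–min representation of Ovchinnikov (2002). Simplifying maxima through affine dependences appears in Wang and Sun (2005). Lemma B.2 is a version of the signed dissection into orthoschemes, which goes back to Schläfli and is used to compute orthant probabilities (Abrahamson, 1964; Miwa et al., 2003). Lemma B.3 uses the recursion of Lindley (1952). Lemma B.5 is a Euclidean form of the Busemann function argument of Cheeger and Gromoll (1971). The sparsity step adapts the permutation argument of Lachapelle et al. (2023) and Xu et al. (2024).

## 6 CONCLUSIONS AND LIMITATIONS

For non-resonant pdGMMs, Gaussian mixture marginals already force a CPA encoder to be affine on every latent component. Rank and sparsity then give global affine recovery and disentanglement.

Ass. 3.4 and the genericity assumption of Xu et al. are incomparable. Centered mixtures with two disjoint masks of equal size violate theirs, and satisfy ours for almost all weights. Uniform weights on several masks of equal size violate ours, and there our theorems do not replace theirs. We have not found an exact condition for the absence of spurious functions in every pdGMM. Finally, our results concern the noiseless population problem. Prop. 4.1 gives no rate, and we report no experiments.

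## References

Abrahamson, I. G. (1964). Orthant probabilities for the quadrivariate normal distribution. *Annals of Mathematical Statistics* 35, 1685–1703.

Cheeger, J. and Gromoll, D. (1971). The splitting theorem for manifolds of nonnegative Ricci curvature. *Journal of Differential Geometry* 6, 119–128.

DasGupta, A. and Shepp, L. (2004). Chebyshev polynomials and $G$-distributed functions of $F$-distributed variables. *IMS Lecture Notes Monograph Series* 45, 153–163.

Hyvärinen, A. and Pajunen, P. (1999). Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks* 12, 429–439.

Khemakhem, I., Kingma, D., Monti, R. and Hyvärinen, A. (2020). Variational autoencoders and nonlinear ICA: a unifying framework. *AISTATS*.

Kivva, B., Rajendran, G., Ravikumar, P. and Aragam, B. (2022). Identifiability of deep generative models without auxiliary information. *NeurIPS*. arXiv:2206.10044.

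Klindt, D., LeCun, Y. and Balestriero, R. (2026). When does LeJEPA learn a world model? arXiv:2605.26379.

Lachapelle, S., Deleu, T., Mahajan, D., Mitliagkas, I., Bengio, Y., Lacoste-Julien, S. and Bertrand, Q. (2023). Synergies between disentanglement and sparsity: generalization and identifiability in multi-task learning. *ICML*.

Lindley, D. V. (1952). The theory of queues with a single server. *Proceedings of the Cambridge Philosophical Society* 48, 277–289.

Miwa, T., Hayter, A. J. and Kuriki, S. (2003). The evaluation of general non-centred orthant probabilities. *Journal of the Royal Statistical Society B* 65, 223–234.

Ovchinnikov, S. (2002). Max-min representation of piecewise linear functions. *Beiträge zur Algebra und Geometrie* 43, 297–302. arXiv:math/0009026.

Schölkopf, B., Locatello, F., Bauer, S., Ke, N. R., Kalchbrenner, N., Goyal, A. and Bengio, Y. (2021). Toward causal representation learning. *Proceedings of the IEEE* 109, 612–634.

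Shepp, L. (1964). Normal functions of normal random variables. *SIAM Review* 6, 459–460.

Wang, S. and Sun, X. (2005). Generalization of hinging hyperplanes. *IEEE Transactions on Information Theory* 51, 4425–4431.

Wu, P. (2026). Beyond ICA: identifiability by symmetry breaking. arXiv:2607.23182.

Xu, D., Lachapelle, S. and Magliacane, S. (2026). Identifiability of potentially degenerate Gaussian mixture models with piecewise affine mixing. *AISTATS*. arXiv:2604.13218.

Xu, D., Yao, D., Lachapelle, S., Taslakian, P., von Kügelgen, J., Locatello, F. and Magliacane, S. (2024). A sparsity principle for partially observable causal representation learning. *ICML*.

Yakowitz, S. J. and Spragins, J. D. (1968). On the identifiability of finite mixtures. *Annals of Mathematical Statistics* 39, 209–214.

Zheng, Y., Klindt, D., Balestriero, R. and Schölkopf, B. (2026). DSReg: provably recovering individual world latents without reconstruction. arXiv:2610.09457.

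---

# Supplementary Materials

## A Notation

| Symbol | Meaning |
|---|---|
| $n,\ d,\ m$ | latent dimension, observed dimension, encoder width |
| $\lambda_j,\ \mathcal Z_j,\ k_j$ | weight, support and rank of component $j$ |
| $W$ | standard Gaussian vector |
| $\nu_w,\ c_w(u)$ | law attached to the word $w$, and its coefficient |
| $\mathcal A,\ \mathcal A_f$ | functions affine on every support, and those that factor through $f$ |
| $\max S,\ \operatorname{aff}S$ | pointwise maximum and affine hull of a set $S$ of affine functions |
| $y_+,\ \delta_y$ | $\max(y,0)$, and the point mass at $y$ |

## B Proofs

A *piece* of a CPA function $u:\mathbb R^k\to\mathbb R$ is an affine function that agrees with $u$ on a nonempty open set. There are finitely many pieces. We use one external result.

**Theorem B.1** (Ovchinnikov, 2002; Thm. 4.1 of the arXiv version, applied to $-u$). *For every CPA function $u:\mathbb R^k\to\mathbb R$ there are nonempty sets $S_1,\dots,S_M$ of pieces of $u$ such that $u=\min_i\max S_i$.*

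Two consequences are immediate. The function $u$ is Lipschitz, with constant the largest gradient norm of a piece. If an affine function $\ell$ is not a piece, then $\{u=\ell\}$ is a null set.

### B.1 The normal form

A *chain* is a sequence $\sigma=(\ell_0,\dots,\ell_r)$ of affine functions on $\mathbb R^k$ such that the vectors
$$\nabla\ell_0,\quad\nabla(\ell_1-\ell_0),\quad\dots,\quad\nabla(\ell_r-\ell_{r-1})$$
are pairwise orthogonal, and all except possibly the first are nonzero. The variables $\ell_0(W),(\ell_1-\ell_0)(W),\dots$ are then independent Gaussians. Their means and variances form a word $w(\sigma)$, and $(\max\sigma)(W)$ has law $\nu_{w(\sigma)}$.

For functions $u,u_i$ on $\mathbb R^k$, we write $\delta_u=\sum_ic_i\delta_{u_i}$ if $\delta_{u(x)}=\sum_ic_i\delta_{u_i(x)}$ for every $x$. Put $[u](x,y)=\mathbf 1\{u(x)\le y\}$. A finite signed measure is determined by its distribution function, so this identity is equivalent to $[u]=\sum_ic_i[u_i]$. Note that $[\max(u,u')]=[u][u']$.

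**Lemma B.2.** *For every CPA function $u:\mathbb R^k\to\mathbb R$ there are finitely many chains $\sigma$ and integers $c_\sigma$ with*
$$\delta_u=\sum_\sigma c_\sigma\,\delta_{\max\sigma}.\tag{2}$$

*Proof.* By Thm. B.1,
$$[u]=1-\prod_{i}\bigl(1-[\max S_i]\bigr)=\sum_{\emptyset\ne T\subseteq\{1,\dots,M\}}(-1)^{|T|+1}\Bigl[\max\bigcup_{i\in T}S_i\Bigr].$$
It therefore suffices to treat $u=\max S$, for a finite nonempty set $S$ of affine functions. We prove (2) by induction on $|S|$, with the extra claim that all members of the chains lie in $\operatorname{aff}S$. The case $|S|=1$ is trivial.

Let $|S|\ge2$. Choose $o=\sum_{\ell\in S}\alpha_\ell\ell$, with $\sum_\ell\alpha_\ell=1$, that minimizes $\|\nabla o\|$ over $\operatorname{aff}S$. Then
$$\nabla o\perp\nabla(\ell-o)\quad\text{for all }\ell\in\operatorname{aff}S.\tag{3}$$
Let $S^+=\{\ell:\alpha_\ell>0\}$, which is nonempty, and $S^-=S\setminus S^+$. We have $o(x)-y=\sum_\ell\alpha_\ell(\ell(x)-y)$. If $\ell(x)\le y$ on $S^+$ and $\ell(x)>y$ on $S^-$, it follows that $o(x)\le y$. If $\ell(x)>y$ on $S^+$ and $\ell(x)\le y$ on $S^-$, it follows that $o(x)>y$. Hence
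$$(1-[o])\prod_{\ell\in S^+}[\ell]\prod_{\ell\in S^-}(1-[\ell])=0,\qquad [o]\prod_{\ell\in S^+}(1-[\ell])\prod_{\ell\in S^-}[\ell]=0.$$

Expand both products. The first identity expresses $(1-[o])[\max S]$ as an integer combination of the terms $(1-[o])[\max S']$ with $S^+\subseteq S'\subsetneq S$. The second expresses $[o][\max S]$ as an integer combination of $[o]$ and the terms $[o][\max S']$ with $\emptyset\ne S'\subsetneq S$. Adding them, $\delta_{\max S}$ is an integer combination of
$$\delta_o,\qquad\delta_{\max S'},\qquad\delta_{\max(o,\,\max S')}\qquad(\emptyset\ne S'\subsetneq S).$$
The first term comes from a chain with one member, and the second is covered by induction.

For the third, apply the induction hypothesis to $\{\ell-o:\ell\in S'\}$. It expresses $\delta_{(\max S')-o}$ through chains $(h_0,\dots,h_r)$ with $o+h_i\in\operatorname{aff}S'$. For each $x$, push this identity forward by $y\mapsto o(x)+y_+$. This expresses $\delta_{\max(o,\max S')}$, with the same coefficients, through the maxima of the sequences
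$$(o,\ o+h_0,\ \dots,\ o+h_r).$$
Their members lie in $\operatorname{aff}S$. By (3), such a sequence is a chain if $\nabla h_0\ne0$. If $h_0$ is constant, delete the smaller of the first two members, or either one if they are equal. This leaves a chain with the same maximum. ∎

**Lemma B.3.** *The measures $\nu_w$ are linearly independent.*

*Proof.* Suppose a finite sum $\sum_w\alpha_w\nu_w$ vanishes. We argue by induction on the greatest length of a word in the sum.

Let $T$ denote pushforward by $y\mapsto y_+$, and write $N(q)=N(b,v)$ for $q=(b,v)$. For a long word $qw'$ with first letter $q$,
$$\max_{0\le i\le r}Y_i=\xi_0+\Bigl(\max_{1\le i\le r}(\xi_1+\dots+\xi_i)\Bigr)_+,$$
so $\nu_{qw'}=N(q)*T\nu_{w'}$. Grouping words by their first letter gives
$$\sum_qN(q)*\rho_q=0,\qquad\rho_q=\alpha_{(q)}\delta_0+T\eta_q,\qquad\eta_q=\sum_{w'}\alpha_{qw'}\nu_{w'}.$$

The first letter of each $w'$ has positive variance. Thus $\nu_{w'}$ is the convolution of a probability measure with a non-degenerate Gaussian, and $\eta_q$ has a bounded real-analytic density $\chi_q$ on $\mathbb R$. For $t>0$ put
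$$L_q(t)=\int e^{-ty}\,d\rho_q(y)=\rho_q(\{0\})+\int_0^\infty e^{-ty}\chi_q(y)\,dy.$$
If $\rho_q(\{0\})\ne0$, then $L_q(t)\to\rho_q(\{0\})$ as $t\to\infty$. If $\rho_q(\{0\})=0$ but $\rho_q\ne0$, then $\chi_q$ vanishes at $0$ to some finite order $i\ge0$. Substituting $y=y'/t$ and using dominated convergence gives $L_q(t)\sim\chi_q^{(i)}(0)\,t^{-i-1}$. So whenever $\rho_q\neq0$, the function $L_q$ is asymptotic to a nonzero multiple of a power of $t$.

Taking Laplace transforms of the grouped identity gives
$$\sum_{q=(b,v)}e^{-bt+vt^2/2}L_q(t)=0\qquad(t>0).$$
Suppose some $\rho_q$ is nonzero. Among such $q$ choose the largest $v$, and then the smallest $b$. This term dominates all others as $t\to\infty$, a contradiction.

Hence every $\rho_q$ vanishes. Then $\chi_q=0$ on $(0,\infty)$, so $\eta_q=0$ by analyticity, and $\alpha_{(q)}=0$. If the sum has no long words we are done. Otherwise the induction hypothesis, applied to $\eta_q=0$, gives $\alpha_{qw'}=0$ for all $w'$. ∎

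*Proof of Thm. 3.2.* Integrate (2) against the law of $W$ and set
$$c_w(u)=\sum_{\sigma:\,w(\sigma)=w}c_\sigma.$$
Lemma B.3 gives linear independence and uniqueness. ∎

### B.2 Identifiability within components

The *type* of an affine function $\ell$ is the letter $(\ell(0),\|\nabla\ell\|^2)$, that is, the mean and variance of $\ell(W)$. For a CPA function $u:\mathbb R^k\to\mathbb R$, a letter $q$ and $t\in\mathbb R$, define
$$F_{u,q}(t)=\sum_{\ell\text{ of type }q}\mathbb P\bigl(W+t\nabla\ell\in\{u=\ell\}\bigr).$$
Only pieces of $u$ contribute, so the sum is finite. The next lemma shows that $F_{u,q}$ depends linearly on the law of $u(W)$.

**Lemma B.4.** *There are functions $F_{w,q}$, depending only on the word $w$ and the letter $q$, such that $F_{u,q}=\sum_wc_w(u)F_{w,q}$ for every CPA function $u$. If $w$ has one letter, then $F_{w,q}$ is constant.*

*Proof.* Evaluating (2) on the singleton $\{\ell(x)\}$ gives
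$$\mathbf 1\{u=\ell\}=\sum_\sigma c_\sigma\mathbf 1\{\max\sigma=\ell\}$$
for every affine $\ell$. Hence $F_{u,q}=\sum_\sigma c_\sigma F_{\max\sigma,\,q}$.

For $\ell$ of type $q=(b,v)$ and a Borel set $D$, completing the square gives
$$\mathbb P(W+t\nabla\ell\in D)=e^{-bt-vt^2/2}\,\mathbb E\bigl[e^{t\ell(W)}\mathbf 1_D(W)\bigr].$$
The members of a chain $\sigma$ are distinct, and they include all pieces of $\max\sigma$. Their values at $W$ have the joint law of the walk $(Y_i)$ attached to $w(\sigma)$. Therefore
$$F_{\max\sigma,\,q}(t)=e^{-bt-vt^2/2}\sum_{i:\,Y_i\sim N(q)}\mathbb E\bigl[e^{tY_i}\,\mathbf 1\{Y_i=\max\nolimits_{i'}Y_{i'}\}\bigr].$$
The right side depends only on $w=w(\sigma)$ and $q$, and we take it as the definition of $F_{w,q}$. For a one-letter word it equals $1$ if $w=(q)$ and $0$ otherwise. ∎

Now let $u$ be CPA and 1-Lipschitz, and let $\ell$ be affine with $\|\nabla\ell\|=1$. We call $\ell$ an *upper end* of $u$ if $u=\ell$ on some ray $\{x_0+t\nabla\ell:t\ge0\}$. We call it a *lower end* if $u=\ell$ on some ray $\{x_0-t\nabla\ell:t\ge0\}$.

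**Lemma B.5.** *Let $u:\mathbb R^k\to\mathbb R$ be CPA and 1-Lipschitz.*

1. *Every upper end is a minorant of $u$, and every lower end is a majorant. Two ends of the same kind with the same gradient coincide.*
2. *There are finitely many ends. As $t\to+\infty$, the function $F_{u,(b,1)}(t)$ tends to the number of upper ends with $\ell(0)=b$. As $t\to-\infty$, it tends to the number of lower ends with $\ell(0)=b$.*
3. *Suppose $u$ has an upper end and an affine majorant, or a lower end and an affine minorant. Then $u$ has exactly one upper end $\ell^+$ and exactly one lower end $\ell^-$. If $u$ is not affine, then $\ell^--\ell^+$ is a positive constant.*

*Proof.* The lower ends of $u$ are the negatives of the upper ends of $-u$, so we treat upper ends. We use repeatedly that a CPA function of one variable is affine for all large arguments.

(1) Let $\ell$ be an upper end with gradient $a$ and ray starting at $x_0$. For every $x$ and $t\ge0$,
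$$u(x)\ge u(x_0+ta)-\|x_0+ta-x\|=\ell(x_0)+t-\|ta-(x-x_0)\|.$$
As $t\to\infty$, the right side tends to $\ell(x_0)+a\cdot(x-x_0)=\ell(x)$. Two parallel affine minorants that both touch $u$ are equal.

(2) For the same $\ell$ and every $x$, part 1 and the Lipschitz bound from $x_0$ give
$$0\le(u-\ell)(x+ta)\le\|x-x_0+ta\|-a\cdot(x-x_0)-t.$$
The right side tends to $0$. The middle term is eventually affine in $t$, so it is eventually zero.

If instead $\ell$ has unit gradient $a$ and is not an upper end, then for every $x$ the function $t\mapsto(u-\ell)(x+ta)$ eventually equals a nonzero affine function. It is therefore eventually nonzero.

By dominated convergence, $\mathbb P(W+ta\in\{u=\ell\})$ tends to $1$ if $\ell$ is an upper end and to $0$ otherwise. In particular, every upper end is a piece. Summing over the pieces of type $(b,1)$ proves the claim.

(3) Let $\ell$ be an upper end with gradient $a$, and suppose $u$ has an affine majorant. An affine function bounded on one side is constant. Hence every affine majorant differs from $\ell$ by a constant, and $u-\ell$ is bounded. It follows that every affine minorant also differs from $\ell$ by a constant.

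The function $t\mapsto(u-\ell)(-ta)$ is bounded and eventually affine, so it eventually equals a constant $c\ge0$. Thus $\ell+c$ is a lower end. All ends have gradient $a$, so part 1 gives uniqueness. It also gives $\ell\le u\le\ell+c$, so $c=0$ forces $u=\ell$. ∎

**Proposition B.6.** *Let $I$ be a finite nonempty set. For $j\in I$, let $\lambda_j>0$ and let $u_j:\mathbb R^{k_j}\to\mathbb R$ be CPA and not affine. Suppose that*
$$\sum_{j\in I}\lambda_j\,c_w(u_j)=0\quad\text{for every long word }w.\tag{4}$$
*Then there are disjoint nonempty sets $I^+,I^-\subseteq I$ and positive integers $p_j$ that satisfy (1), with the following properties.*

- *For $j\in I^+$, the function $u_j$ has an affine minorant but no affine majorant.*
- *For $j\in I^-$, it has an affine majorant but no affine minorant.*
- *If $k_j=1$, then $p_j\le2$.*

*Proof.* By Thm. 3.2, condition (4) says that $\sum_j\lambda_j\operatorname{law}(u_j(W))$ is a linear combination of Gaussian laws. It is therefore preserved when all $u_j$ are multiplied by one positive constant. The $u_j$ are not constant, so we may rescale until the largest gradient norm among all their pieces is $1$. Every $u_j$ is then 1-Lipschitz.

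By Lemma B.4 and (4), for each $b\in\mathbb R$ the function $\sum_j\lambda_jF_{u_j,(b,1)}(t)$ is a constant $\omega_b$. Only finitely many $\omega_b$ are nonzero. Setting $t=0$ gives
$$\omega:=\sum_b\omega_b=\sum_{j\in I}\lambda_j\,\mathbb P\bigl(\|\nabla u_j(W)\|=1\bigr),\qquad\text{so}\qquad0<\omega\le\sum_{j\in I}\lambda_j.$$
Let $E_j^+$ and $E_j^-$ be the sets of upper and lower ends of $u_j$. Letting $t\to\pm\infty$, Lemma B.5(2) gives
$$\sum_{j}\lambda_j\,\#\{\ell\in E_j^+:\ell(0)=b\}=\omega_b=\sum_{j}\lambda_j\,\#\{\ell\in E_j^-:\ell(0)=b\}.\tag{5}$$

Let $I^0$ be the set of $j$ for which $u_j$ has ends of both kinds. By Lemma B.5(1,3), each such $u_j$ has exactly one end of each kind, and $\ell_j^-(0)>\ell_j^+(0)$. Let $I^+$ be the set of $j$ with $E_j^+\ne\emptyset=E_j^-$, and define $I^-$ symmetrically. Put $p_j=|E_j^\pm|$ for $j\in I^\pm$. Summing (5) over $b$ gives
$$\sum_{j\in I^+}p_j\lambda_j=\omega-\sum_{j\in I^0}\lambda_j=\sum_{j\in I^-}p_j\lambda_j,$$
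which implies (1).

Suppose one of $I^\pm$ is empty. Then both are, and $I^0\ne\emptyset$ because $\omega>0$. Multiplying (5) by $b$ and summing gives
$$\sum_{j\in I^0}\lambda_j\bigl(\ell_j^-(0)-\ell_j^+(0)\bigr)=0.$$
Every term is positive, a contradiction. So both sets are nonempty.

For $j\in I^+$, an upper end is an affine minorant, while an affine majorant would produce a lower end by Lemma B.5(3). The case $j\in I^-$ is symmetric. If $k_j=1$ there are only two unit gradients, so $p_j\le2$ by Lemma B.5(1). ∎

A singleton does not contain two disjoint nonempty subsets. Taking $|I|=1$ therefore gives the following.

**Corollary B.7.** *If a CPA function $u:\mathbb R^k\to\mathbb R$ is not affine, then $c_w(u)\ne0$ for some long word $w$.*

*Proof of Thm. 3.6.* Let $\phi=g_s\circ f$, and suppose the set $I$ of components on which $\phi$ is not affine is nonempty. Write $\Sigma_j=B_jB_j^\top$ with $B_j\in\mathbb R^{n\times k_j}$ of full column rank, and put $u_j(x)=\phi(\mu_j+B_jx)$. Each $u_j$ is CPA on $\mathbb R^{k_j}$, and it is affine exactly when $j\notin I$. We have
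$$\sum_{j\in I}\lambda_j\operatorname{law}(u_j(W))=\operatorname{law}(\phi(Z))-\sum_{j\notin I}\lambda_j\operatorname{law}(u_j(W)).$$
The right side is a linear combination of Gaussian laws, so Thm. 3.2 gives (4). We check the three conditions.

(R1) A function that is affine on $\mathcal Z_j$ is affine on every affine subspace of $\mathcal Z_j$.

(R2) Given $j\in I$, Cor. B.7 provides a long word $w$ with $c_w(u_j)\ne0$. For this word, (4) is an integer relation that can be solved for $\lambda_j$.

(R3) Take $I^\pm$ and $p_j$ from Prop. B.6, and let $i\in I^+$ and $j\in I^-$. If $\mathcal Z_i\subseteq\mathcal Z_j$, an affine majorant of $\phi$ on $\mathcal Z_j$ restricts to one on $\mathcal Z_i$, which is impossible. If $\mathcal Z_j\subseteq\mathcal Z_i$, an affine minorant on $\mathcal Z_i$ restricts to one on $\mathcal Z_j$, which is also impossible.

Thus $I$ is resonant. Under Ass. 3.4, every coordinate of $g\circ f$ is therefore affine on every $\mathcal Z_j$.

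Conversely, if $g\circ f$ is affine on every $\mathcal Z_j$, it maps each component to a Gaussian law. Then $g(X)$ is a pdGMM with at most $J$ components, and so is each of its coordinates. An injective continuous map on $\mathcal Z$ sends distinct laws to distinct laws, which gives the last claim. ∎

Cor. 3.7 follows by taking $f$ to be the identity and using Prop. 3.5(2).

### B.3 From components to a global affine map

**Lemma B.8.** *Under Ass. 3.4, the functions $g\circ f$, with $g$ a scalar admissible encoder, are exactly the elements of $\mathcal A_f$.*

*Proof.* Thm. 3.6 gives one inclusion. Conversely, let $\phi\in\mathcal A_f$ and define $g$ on $\mathcal X$ by $g(f(z))=\phi(z)$. Write $\mathcal Z$ as a finite union of polyhedra $Q$ on which both $f$ and $\phi$ are affine. On each polyhedron $f(Q)$, the function $g$ preserves convex combinations, so it agrees with an affine function. Hence $g$ is CPA. It is admissible because $\phi(Z)$ is a pdGMM. ∎

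*Proof of Thm. 3.10.* A continuous function that vanishes $P$-almost surely vanishes on $\mathcal Z$. Hence the rank of an encoder is
$$\dim\operatorname{span}\{1,\ g_1\circ f,\ \dots,\ g_m\circ f\}-1.$$

(1) By Lemma B.8, for admissible $g$ this span lies in $\mathcal A_f$, and for some admissible $g$ it equals $\mathcal A_f$. So $g$ is maximal exactly when the span is $\mathcal A_f$. Every element of $\mathcal A_f$ is then an affine function of $g\circ f$. This includes the coordinates of every other admissible encoder, composed with $f$. If $f$ is injective, it also includes $z_1,\dots,z_n$.

(2) Each $g_s\circ f$ lies in $\mathcal A$, so $g(X)=AZ+b$ by Ass. 3.9. The covariance $A\operatorname{Cov}(Z)A^\top$ can have rank $n$ only if $A$ does.

(3) Choose $\phi\in\mathcal A$ that is not the restriction of an affine function. Then $1,\phi,z_2,\dots,z_n$ are linearly independent on $\mathcal Z$. Since $\mathcal A_f=\mathcal A$, Lemma B.8 gives an admissible encoder with $g\circ f=(\phi,z_2,\dots,z_n)$. It has the required properties. ∎

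### B.4 From affine maps to permutation and scaling

*Proof of Thm. 3.12.* Under Ass. 3.11, every $e_i$ lies in $\mathcal Z$. Every $\phi\in\mathcal A$ satisfies
$$\phi(z)=\phi(0)+\sum_iz_i\bigl(\phi(e_i)-\phi(0)\bigr)\tag{6}$$
on each $\mathcal Z_j$, because $z_i=0$ there for $i\notin\mathcal K_j$. So Ass. 3.9 holds, and Thm. 3.10 gives $g(f(z))=Az+b$ on $\mathcal Z$, with $\operatorname{rank}A\ge r$.

(1) Suppose $A_{si}\ne0$. Whenever $i\in\mathcal K_j$, the function $g_s\circ f$ is affine and nonconstant on $\mathcal Z_j$. It is therefore almost surely nonzero under component $j$. Hence
$$\mathbb P(g_s(X)\ne0)\ge\sum_{j:\,i\in\mathcal K_j}\lambda_j=\mathbb P(Z_i\ne0).\tag{7}$$
Equality in (7) forces $g_s\circ f$ to vanish on every $\mathcal Z_j$ with $i\notin\mathcal K_j$. By Ass. 3.11, the union of these supports contains $0$ and all $e_{i'}$ with $i'\ne i$. So equality gives $g_s(X)=A_{si}Z_i$.

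Choose a nonsingular $r\times r$ submatrix of $A$ and a nonzero term in the expansion of its determinant. This yields distinct rows $s_1,\dots,s_r$ and distinct columns $i_1,\dots,i_r$ with all $A_{s_li_l}\ne0$. By (7),
$$\mathbb E\|g(X)\|_0\ge\sum_{l=1}^r\mathbb P(g_{s_l}(X)\ne0)\ge\sum_{l=1}^r\mathbb P(Z_{i_l}\ne0)\ge\kappa_1+\dots+\kappa_r.$$
Equality in the first step makes all other outputs vanish. Equality in the second gives $g_{s_l}(X)=A_{s_li_l}Z_{i_l}$.

(2) Since $\mathbb E\|Z\|_0=\kappa_1+\dots+\kappa_n$, the case $r=n$ follows from part 1.

Suppose instead that $h=g\circ f$ is injective. On $\mathcal Z_j$, at least $|\mathcal K_j|$ coordinates of $h$ are nonconstant. Each coordinate that does not vanish identically on $\mathcal Z_j$ is almost surely nonzero under component $j$. The sparsity bound therefore forces exactly $|\mathcal K_j|$ coordinates not to vanish identically, for every $j$. By dimension, $h(\mathcal Z_j)$ is then a coordinate subspace of $\mathbb R^m$.

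By Ass. 3.11, the axis $\mathbb Re_i$ is the intersection of the supports containing it. An injective map preserves intersections, so $h(\mathbb Re_i)$ is a coordinate subspace of dimension one. Distinct axes have distinct images. Intersecting two of them gives $h(0)=0$. Thus $b=0$, and the columns of $A$ are nonzero multiples of distinct standard basis vectors. ∎

### B.5 Stability

*Proof of Prop. 4.1.* Suppose the claim fails. Then there are parameters $\psi_l$ and pdGMMs $M_l$ with at most $K$ components such that the Lévy distance between $M_l$ and the law of $g_{\psi_l}(X)$ tends to $0$, while $g_{\psi_l}\circ f$ stays farther than $\varepsilon$ from $\mathcal A$.

Pass to a subsequence with $\psi_l\to\psi$. The networks obey a common bound $C(1+\|x\|)$, so $g_{\psi_l}(X)\to g_\psi(X)$ in $L^2$. Hence $M_l$ converges weakly to the law of $g_\psi(X)$.

Along a further subsequence, the number of components of $M_l$ is constant and their weights converge. A component whose weight has a positive limit forms a tight sequence, so its mean and variance are bounded. We may assume that they converge too. The limit law is then a pdGMM. By Thm. 3.6, $g_\psi\circ f\in\mathcal A$, which contradicts the $L^2$ convergence. ∎

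## C Discussion on Assumptions

### C.1 Genericity of non-resonance

*Proof of Prop. 3.5.* (1) In (1) we have $p_j\le1/\lambda_j$. Consider the weight vectors that satisfy $\sum_jc_j\lambda_j=0$ for some nonzero $c\in\mathbb Z^J$ with $|c_j|\lambda_j\le1$ for all $j$. For each $c$, these conditions define a closed null subset of the open simplex. Only finitely many of these subsets meet a given compact subset of the open simplex. Their union is therefore closed and null, and (R3) fails outside it.

(2) Condition (R3) requires two supports neither of which contains the other.

(3) By (R1), a resonant set contains all components with some maximal support. One of them violates (R2). ∎

For the masking example, let $Z_i=M_iV_i$, where $V$ is a non-degenerate Gaussian vector and the $M_i$ are independent Bernoulli$(\tau)$ variables, independent of $V$. The only maximal support is $\mathbb R^n$, with weight $\tau^n$. The other weights are $\tau^i(1-\tau)^{n-i}$ with $i<n$. The polynomials $x^i(1-x)^{n-i}$, $0\le i\le n$, are linearly independent. So case 3 applies to every transcendental $\tau\in(0,1)$.

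### C.2 Necessity of a condition on the weights

*Proof of Prop. 3.8.* (1) Let component $i$ have mean $a_i$ and standard deviation $s_i>0$ along axis $i$. Put $x_i=(z_i-a_i)/s_i$. After relabelling the axes, we can choose $c$ with $-a_1/s_1\le c\le-a_2/s_2$. Define
$$\phi(z)=\max(x_1-c,0)+\min(x_2-c,0).$$
The second term vanishes on the first axis, and the first term vanishes on the second axis. Since $\delta_{\max(y,0)}+\delta_{\min(y,0)}=\delta_y+\delta_0$, the law of $\phi(Z)$ is $\frac12N(-c,1)+\frac12\delta_0$. So $\phi$ is spurious.

(2) For $J=2$, condition (1) reads $p_1\lambda_1=p_2\lambda_2\le1$. It implies $1=\lambda_1+\lambda_2\le1/p_1+1/p_2$, so $\min(p_1,p_2)=1$ or $p_1=p_2=2$. In either case one weight is an integer multiple of the other. Conversely, such weights clearly solve (1). By Thm. 3.6, no other weights admit a spurious function.

It remains to construct one when $\lambda_2=p\lambda_1$ for a positive integer $p$. Part 1 covers $p=1$, so let $p\ge2$ and $\alpha=\pi/p$. In polar coordinates $(R,\theta)$ on $\mathbb R^2$, with $|\theta|\le\pi$, put
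$$u_1=\max_{0\le i<p}R\cos(\theta-2i\alpha),\qquad u_2=R\cos\beta(\theta),$$
where
$$\beta(\theta)=\begin{cases}|\theta|+\alpha,&|\theta|\le\pi/2-\alpha,\\ \pi/2,&\pi/2-\alpha\le|\theta|\le\pi/2,\\ |\theta|,&|\theta|\ge\pi/2.\end{cases}$$
Both functions are continuous and linear on each of finitely many sectors. Both vanish at the origin, and $u_1$ is not affine.

Let the two components be standard Gaussians on the planes $\operatorname{span}\{e_1,e_2\}$ and $\operatorname{span}\{e_3,e_4\}$ of $\mathbb R^4$. Put $\phi(z)=u_1(z_1,z_2)+u_2(z_3,z_4)$. Under a standard planar Gaussian, $\theta$ is uniform and independent of $R$. Writing $G_\vartheta$ for the law of $R\cos\vartheta$, we get
$$\operatorname{law}(u_1(W))=\frac p\pi\int_0^\alpha G_\vartheta\,d\vartheta,\qquad\operatorname{law}(u_2(W))=\frac1p\delta_0+\frac1\pi\int_\alpha^\pi G_\vartheta\,d\vartheta.$$
Since $\frac1\pi\int_0^\pi G_\vartheta\,d\vartheta=N(0,1)$ and $\lambda_2=p\lambda_1$, the law of $\phi(Z)$ is $\lambda_2N(0,1)+\lambda_1\delta_0$. So $\phi$ is spurious.

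(3) A spurious function gives (4), as in the proof of Thm. 3.6. Since all $k_j=1$, Prop. B.6 then gives a relation with coefficients in $\{0,\pm1,\pm2\}$.

Conversely, given such a relation $c$, let $u_j(x)$ be $|x|,\ x_+,\ 0,\ -x_+,\ -|x|$ for $c_j=2,1,0,-1,-2$ respectively. Put $\phi(z)=\sum_ju_j(z_j)$ and
$$\omega=\sum_{c_j>0}c_j\lambda_j=\sum_{c_j<0}|c_j|\lambda_j.$$
On each open half-line, $\phi(Z)$ has density $\omega$ times the standard normal density. Its law is therefore $\omega N(0,1)+(1-\omega)\delta_0$, and $\phi$ is spurious. ∎

### C.3 Rigid supports

Under the common basis assumption of Xu et al. (2026), an affine change of coordinates makes every $\mathcal Z_j$ a coordinate subspace. Formula (6), summed over the $i$ with $e_i\in\mathcal Z$, then gives Ass. 3.9. This is their argument.

Ass. 3.9 also holds whenever one support contains all the others. It holds as well for the three lines bounding a triangle in $\mathbb R^2$, since a function in $\mathcal A$ is then determined by its values at the three vertices. These lines have no common point, so the common basis assumption fails for them.

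### C.4 Continuity and piecewise affinity

Neither property can be dropped, even for $Z\sim N(0,I_2)$. The discontinuous piecewise affine function $\operatorname{sign}(z_2)\,z_1$ has law $N(0,1)$. So does the continuous function $2z_1z_2/\|z\|=R\sin2\theta$ of Shepp (1964). Neither function is affine.
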